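# Multiscale projection algorithm for split equilibrium problems in uniformly convex Banach spaces: strong convergence with almost Lipschitz stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split equilibrium problems whose unknown lies in a uniformly convex smooth Banach space and whose image lies in a suitably normed reflexive space. Each bifunction is convex in its second argument and satisfies either the standard monotone hypotheses or a norm continuity condition. Assuming that a dual (Minty) solution exists, we construct a projection algorithm that converges strongly to a solution. If an iterate is at distance $r\le1$ from a dual solution, then all later iterates stay within $r\exp(O(1+\sqrt{\log(1/r)}))$ of that solution, with constants depending only on the space. Thus the algorithm is Hölder stable with every exponent below one. In contrast, in $\ell_p$ with $p>2$, no exponent above $2/p$ is possible for a strongly convergent method that is Fejér monotone for a fixed Bregman distance, or whose limit is the corresponding Bregman projection of its starting point. We also give a complexity bound in $p$-uniformly convex spaces and an application to split variational inequalities.

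**Mathematics Subject Classification (2020).** 47J25, 46B20, 65K15, 90C33

**Keywords.** split equilibrium problem, strong convergence, Hölder stability, uniformly convex Banach space, Bregman distance

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Banach spaces $X$ and $Y$, and let $A:X\to Y$ be bounded and linear. For a bifunction $h$ on a set $E$, write
$$EP(h,E)=\{z\in E: h(z,y)\ge0\ \ \forall y\in E\},\qquad DEP(h,E)=\{z\in E: h(y,z)\le0\ \ \forall y\in E\}.$$
The *split equilibrium problem* (SEP) for bifunctions $f$ and $g$, which goes back to Moudafi [15], asks for a point of
$$\Omega=\{z\in EP(f,C): Az\in EP(g,Q)\}.$$
Replacing $EP$ by $DEP$ gives the set $\Omega_D$ of *dual solutions*. Under the conditions of Section 3 we have $\Omega_D\subseteq\Omega$, with equality for pseudomonotone bifunctions.

Safari, Moradlou and Khalilzadeh [18] considered $p$-uniformly convex and uniformly smooth spaces, a monotone $g$, and a pseudomonotone, jointly weakly continuous $f$ satisfying a Lipschitz-type condition. Their iteration has the form
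$$x_{n+1}=\Pi_{G_n}x_n, \tag{1.1}$$
where $\Pi$ is a Bregman projection and $G_n\supseteq\Omega$. Their Theorem 3.14 asserts strong convergence to a solution. Its proof infers the Cauchy property from $\|x_{n+1}-x_n\|\to0$, so we do not rely on it. Related projection iterations can fail to converge strongly even in Hilbert space [2, 11].

The established ways to obtain strong convergence anchor the iteration at one point. Examples are Halpern's method [10], Haugazeau's method [1], and the shrinking projection method [20]
$$x_n=P_{K_n}x_0\quad\text{or}\quad x_n=\Pi_{K_n}x_0,\qquad K_1\supseteq K_2\supseteq\cdots. \tag{1.2}$$
See [7, 9, 16] for split problems and [22] for recent work with general Bregman distances. For a single equilibrium problem in Hilbert space, accumulating half-spaces allows monotonicity to be replaced by dual solvability [5, 19]. Joint weak continuity is removed in [8].

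Strong convergence does not prevent an iterate from almost reaching a solution and then travelling far away. We call a method *stable with exponent* $\theta$ if, for a constant $M$ independent of the problem,
$$\|x_m-z\|\le M\|x_k-z\|^\theta\qquad(m\ge k,\ z\in\Omega_D,\ \|x_k-z\|\le1). \tag{1.3}$$
Taking $m=k$ shows that $\theta\le1$. The case $M=\theta=1$ is Fejér monotonicity in norm, which is essentially a Hilbert space property. Indeed, a convergent method with this property yields a norm-one projection onto every closed hyperplane through $0$, and in dimension at least three this forces an inner product [12]. In $\ell_p$ with $p>2$, the Bregman inequality behind (1.1) gives the exponent $2/p$ on bounded sets.

We prove three results.

1. **Convergence and stability (Theorem 3.6).** If $X$ is uniformly convex and smooth and $\Omega_D\ne\emptyset$, a new algorithm converges strongly and satisfies (1.3) for *all* $\theta<1$ at once. The hypotheses on the spaces and bifunctions are weaker than those of [18].
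2. **Complexity (Theorem 3.7).** If $X$ is $p$-uniformly convex, suitable tolerances give a cut residual at most $\tau$ after $\tau^{-p-o(1)}$ cuts. This is the usual bound for (1.2) up to a subpolynomial factor.
3. **A barrier (Theorem 5.1 and Corollary 5.2).** In $\ell_p$, $p>2$, no choice of a fixed Bregman distance improves the exponent $2/p$ for convergent Bregman–Fejér or Bregman-anchored methods.

Our treatment of the bifunctions follows known lines: the line search is from [17] and the accumulation of half-spaces from [5, 19]. To our knowledge, the rule that selects the iterates, its stability estimate and the barrier are new.

Section 2 collects the tools, and Section 3 contains the algorithm and its analysis. Section 4 treats split variational inequalities. Section 5 compares the result with Bregman and shrinking projection methods.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $d(x,K)$ for the distance from $x$ to $K$.

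### 2.1. Uniform convexity

The space $X$ is uniformly convex if
$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\}>0\qquad(0<t\le2).$$
Call a Banach space *regular* if it is reflexive, smooth and strictly convex and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex smooth spaces are regular. In a regular space, the normalized duality map $J$ and the metric projection $P_K$ onto a nonempty closed convex set are single valued.

Every reflexive space has an equivalent regular norm. Every superreflexive space has an equivalent uniformly convex smooth norm [6].

**Lemma 2.1.** *Let $K_n$ be decreasing closed convex subsets of a regular space, with nonempty intersection $K$. Then $P_{K_n}b\to P_Kb$ for every $b$. In particular, $d(b,K_n)\uparrow d(b,K)$.*

*Proof.* We have $\|P_{K_n}b-b\|\le d(b,K)$, and all weak cluster points lie in $K$. Hence $P_{K_n}b\rightharpoonup P_Kb$ and the distances converge. Apply the Kadec–Klee property. □

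The next lemma is a form of the classical fact that uniformly convex spaces have uniform normal structure (see [4]). Put
$$\gamma=\min\{\tfrac14,\tfrac12\delta_X(\tfrac12)\}.$$

**Lemma 2.2.** *Let $S$ be a finite subset of a uniformly convex space $X$ with diameter at most $D$. Let $x\in S$, and let $y\in S$ be farthest from $x$. Then $S\subseteq B(b,(1-\gamma)D)$, where $b=\frac34x+\frac14y$.*

*Proof.* Let $z\in S$. If $\|x-y\|\le D/2$, then $\|b-z\|\le D/8+D/2\le(1-\gamma)D$. Otherwise $\|\frac12(x+y)-z\|\le(1-\delta_X(\frac12))D$, and $b$ is the midpoint of $x$ and $\frac12(x+y)$. □

### 2.2. Bregman distance

For a continuous, strictly convex, Gâteaux differentiable $\Phi:X\to\mathbb R$, put
$$\Delta_\Phi(x,z)=\Phi(z)-\Phi(x)-\langle\nabla\Phi(x),z-x\rangle.$$
The Bregman projection $\Pi^\Phi_Kx$ is the minimizer of $\Delta_\Phi(x,\cdot)$ on $K$, when it exists. The choice in [18] is $\Phi=\|\cdot\|^p/p$. We need these notions only in Section 5.

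### 2.3. Two lemmas on convex sets

For $s>0$, let $T(y,c,s)$ be the point reached by moving a distance $s$ from $y$ towards $c$, stopping at $c$:
$$T(y,c,s)=\begin{cases}c,&\|c-y\|\le s,\\ y+s\,\dfrac{c-y}{\|c-y\|},&\text{otherwise.}\end{cases}$$
The radial retraction onto a ball is $2$-Lipschitz in every normed space, so
$$\|T(y,c,s)-T(y',c',s)\|\le5\max\{\|y-y'\|,\|c-c'\|\}. \tag{2.1}$$

**Lemma 2.3.** *Let $W$ be convex, $b\in W$, $B(c,\rho)\subseteq W$ and $\|y-b\|\le e$. If $e\|y-c\|\le s\rho$, then $T(y,c,s)\in W$.*

*Proof.* We may assume $t=s/\|y-c\|<1$. Then
$$T(y,c,s)=(1-t)b+t\Big(c+\frac{1-t}{t}(y-b)\Big),$$
and the point in parentheses is within $e/t\le\rho$ of $c$. □

**Lemma 2.4.** *Let $\{x_n\}$ be a bounded sequence in a Banach space with no norm convergent subsequence. Let $U$ be nonempty, bounded and convex. Suppose that, for every $k$,*
$$x_n\in\operatorname{conv}(U\cup\{x_k,\dots,x_{n-1}\})\quad\text{for all large }n. \tag{2.2}$$
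*Then $\limsup_n\psi(x_n)\le\sup_U\psi$ for every convex Lipschitz function $\psi$.*

*Proof.* Put $\beta=\limsup\psi(x_n)$ and suppose $\sigma=\beta-\sup_U\psi>0$. Take a subsequence with $\psi(x_{n_i})\to\beta$.

Given $\eta>0$, choose $k$ with $\psi(x_m)\le\beta+\eta$ for $m\ge k$. Choose $n_0>k$ such that (2.2) holds for $n\ge n_0$. The set $E=\operatorname{conv}\{x_k,\dots,x_{n_0-1}\}$ is compact. By induction, for $n\ge k$,
$$x_n=(1-t_n)e_n+t_nu_n,\qquad e_n\in E,\ u_n\in U,\ t_n\in[0,1].$$
Thus $\psi(x_n)\le\beta+\eta-t_n\sigma$, and $t_{n_i}\le2\eta/\sigma$ for large $i$. For these $i$,
$$d(x_{n_i},E)\le\frac{2\eta}{\sigma}\operatorname{diam}(U\cup\{x_n:n\ge0\}).$$
Since $\eta$ is arbitrary, $\{x_{n_i}\}$ is totally bounded. This is a contradiction. □

## 3. Main results

Throughout this section, $X$ is uniformly convex and smooth, $Y$ is regular, and $\Omega_D\neq\emptyset$. Let $(h,E,Z)$ stand for $(f,C,X)$ or $(g,Q,Y)$. We assume that each triple satisfies one of the following conditions, not necessarily the same one.

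**Condition A.** The bifunction $h:E\times E\to\mathbb R$ satisfies, for all $x,y,z\in E$:

- (A1) $h(x,x)=0$;
- (A2) $h(x,y)+h(y,x)\le0$;
- (A3) $h(x,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$.

**Condition B.** The bifunction $h:E\times Z\to\mathbb R$ satisfies:

- (B1) $h(x,x)=0$ for $x\in E$;
- (B2) $h(x,\cdot)$ is convex and continuous for $x\in E$;
- (B3) $h(x_n,y_n)-h(x,y_n)\to0$ whenever $x_n\to x$ in $E$ and $\{y_n\}$ is bounded.

**Remark 3.1.** Conditions (B2) and (B3) imply joint norm continuity. Joint weak continuity implies (B3), by reflexivity. In [18], $f$ therefore satisfies Condition B and $g$ satisfies Condition A.

For $x\in E$ we define a *cut*
$$H^h(x)=\{z\in Z:\langle\omega,z-v\rangle\le0\},$$
where $v\in E$ and $\omega\in Z^*$ are chosen as follows.

*Under Condition A*, take $v\in E$ with $h(v,y)\ge\langle J(x-v),y-v\rangle$ for all $y\in E$, and put $\omega=J(x-v)$. To see that $v$ exists, translate $x$ to $0$ and use the resolvent theorem [3, 21]. It states that, under Condition A in a smooth, strictly convex, reflexive space, for every $x$ there is $v\in E$ with $h(v,y)+\langle Jv-Jx,y-v\rangle\ge0$ for all $y\in E$.

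*Under Condition B*, let $y$ minimize $h(x,\cdot)+\frac12\|\cdot-x\|^2$ on $E$. Let $t$ be the largest of $\frac12,\frac14,\dots$ such that
$$v=x+t(y-x)\quad\text{satisfies}\quad h(v,y)\le-\tfrac14\|y-x\|^2. \tag{3.1}$$
Fix a subgradient $\omega$ of $h(v,\cdot)$ at $v$. If $y=x$, then $t=\frac12$. Otherwise the search terminates by continuity, since $h(x,y)\le-\frac12\|y-x\|^2$.

Put
$$K_0=C\cap A^{-1}(Q),\qquad G(x)=H^f(x)\cap A^{-1}(H^g(Ax))\quad(x\in K_0),$$
and fix the constants
$$a=\frac{32}{\gamma},\qquad \varepsilon_l=a^{-l(l-1)/2},\qquad D_l=\frac{4a^l\varepsilon_l}{\gamma}\qquad(l\ge1).$$
Both $\varepsilon_l$ and $D_l$ are nonincreasing and tend to $0$.

The idea is to keep each new iterate within $D_l$ of every earlier iterate that might still be within $\varepsilon_l$ of a solution. The following rule does this for all levels $l$ simultaneously.

**Selection rule $S_n(K)$.** Let $K$ be a nonempty closed convex set containing none of $x_0,\dots,x_{n-1}$. Let $N(n-1)$ and $b_l(n-1)$ be the data recorded at the preceding iteration.

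- **(S1)** Put $I_l=\{k<n:d(x_k,K)\le\varepsilon_l\}$. Let $N$ be the largest $l\ge1$ with $I_l\ne\emptyset$, or $0$ if there is none.
- **(S2)** Put $b_0=x_0$. For $1\le l\le N$, *keep* the centre $b_l=b_l(n-1)$ if
$$l\le N(n-1)\quad\text{and}\quad d(b_i(n-1),K)\le2\varepsilon_i\ \text{ for all }1\le i\le l.$$
Otherwise *renew* it as $b_l=\frac34x_k+\frac14x_{k'}$, where $k=\min I_l$ and $k'$ is the first index in $I_l$ maximizing $\|x_{k'}-x_k\|$.
- **(S3)** For $l=0,\dots,N$ in turn, compute
$$q_l^0=P_Kb_l,\qquad q_l^{i+1}=T(q_l^i,c_i,a^{i+1}\varepsilon_l)\quad(0\le i<l),\qquad c_l=q_l^l.$$
Return $S_n(K)=c_N$.

---

**Algorithm 1 (Multiscale projection algorithm for SEPs).**

**Step 0.** Choose $x_0\in K_0$ and tolerances $\tau_n\in(0,\infty]$. Put $N(0)=0$ and $n=1$.

**Step 1.** Put $K=K_{n-1}\cap G(x_{n-1})$. If $x_{n-1}\in K$, stop and set $x_m=x_{n-1}$ for all $m\ge n$.

**Step 2.** Compute the candidate $x=S_n(K)$.

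**Step 3.** If $d(x,K\cap G(x))>\tau_n$, replace $K$ by $K\cap G(x)$ and return to Step 2.

**Step 4.** Put $x_n=x$ and $K_n=K$. Record the current data as $N(n)$, $I_l(n)$, $b_l(n)$, $c_l(n)$. Increase $n$ by one and return to Step 1.

---

**Remark 3.2.** One may take $\tau_n=\infty$, which removes Step 3. Finite tolerances matter only for Theorem 3.7. The algorithm uses neither $\|A\|$ nor any Lipschitz constant. It stores the earlier iterates and cuts.

**Lemma 3.3.**

*(i) $DEP(h,E)\subseteq H^h(x)$ for every $x\in E$.*

*(ii) Suppose $x_n\in E$, $x_n\to u$ and $x_{n+1}\in H^h(x_n)$ for all $n$. Then $u\in EP(h,E)$. The associated points $v_n$, and $y_n$ under Condition B, converge to $u$.*

*Proof.* (i) Both constructions give $\langle\omega,z-v\rangle\le h(v,z)$ for $z\in E$.

(ii) The hypothesis gives
$$\langle\omega_n,x_n-v_n\rangle\le\|\omega_n\|\,\|x_n-x_{n+1}\|. \tag{3.2}$$

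*Condition A.* By (3.2), $\|x_n-v_n\|\le\|x_n-x_{n+1}\|$, so $v_n\to u$ and $\omega_n\to0$. For $y\in E$,
$$h(y,v_n)\le-h(v_n,y)\le\langle\omega_n,v_n-y\rangle\to0.$$
Hence $h(y,u)\le0$ for all $y\in E$. With $y_t=u+t(y-u)$ we obtain $0=h(y_t,y_t)\le t\,h(y_t,y)$, and (A4) gives $h(u,y)\ge0$.

*Condition B.* First note that subgradients $\zeta_n$ of $h(w_n,\cdot)$ at $w_n$ are bounded whenever $\{w_n\}\subseteq E$ is relatively compact. Otherwise, along a subsequence with $w_n\to w$, there are $e_n\to0$ with
$$1=\langle\zeta_n,e_n\rangle\le h(w_n,w_n+e_n)\to0.$$

Apply this with $w_n=x_n$. Then $\frac12\|y_n-x_n\|^2\le-h(x_n,y_n)\le\|\zeta_n\|\|y_n-x_n\|$, so $\{y_n\}$ is bounded.

Let $\bar y$ be the unique minimizer of $F=h(u,\cdot)+\frac12\|\cdot-u\|^2$ on $E$. By (B3) and the minimality of $y_n$, we have $F(y_n)\to F(\bar y)$, and hence $y_n\rightharpoonup\bar y$. Both summands of $F$ are weakly lower semicontinuous, so $\|y_n-u\|\to\|\bar y-u\|$. Therefore $y_n\to\bar y$.

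It follows that $\{v_n\}$ is relatively compact and $\{\omega_n\}$ is bounded. By (3.1) and (3.2),
$$\frac{t_n}{4}\|y_n-x_n\|^2\le\frac{t_n}{1-t_n}\langle\omega_n,v_n-y_n\rangle=\langle\omega_n,x_n-v_n\rangle\to0.$$
If $\bar y\ne u$, then $t_n\to0$, so $2t_n$ fails (3.1) for large $n$. In the limit, $h(u,\bar y)\ge-\frac14\|\bar y-u\|^2$, contradicting $F(\bar y)\le F(u)=0$.

Thus $\bar y=u$. For $y\in E$ and $0<t<1$,
$$0\le F(u+t(y-u))\le t\,h(u,y)+\tfrac{t^2}2\|y-u\|^2.$$
Divide by $t$ and let $t\to0$. □

Applying the lemma to constant sequences gives $\Omega_D\subseteq\Omega$. If $f$ and $g$ are pseudomonotone, meaning that $h(x,y)\ge0$ implies $h(y,x)\le0$, the reverse inclusion is immediate.

**Lemma 3.4.** *Algorithm 1 is well defined, and $\Omega_D\subseteq K_n$ and $x_n\in K_n$ at every iteration.*

*Proof.* Every set $K$ used is closed and convex, and it contains $\Omega_D$ by Lemma 3.3(i). Unless the algorithm stops, $K$ excludes all earlier iterates, so $N$ is finite. All points in (S3) are convex combinations of points of $K$.

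Suppose that Steps 2 and 3 are repeated indefinitely for some $n$. The sets $I_l$ and the number $N$ can only decrease, and each distance test in (S2) changes at most once. So $N$ and the centres are eventually constant. By Lemma 2.1 and (2.1), the candidates converge. But consecutive candidates are more than $\tau_n$ apart, a contradiction. □

Define the convex sets
$$W_0(n)=B\big(x_0,3d(x_0,K_n)\big),$$
$$W_l(n)=B\big(b_l(n),(1-\gamma)D_l\big)\cap\bigcap_{k\in I_l(n)}B(x_k,D_l)\qquad(1\le l\le N(n)).$$

**Lemma 3.5.** *For $0\le i\le l\le N(n)$ we have $c_l(n)\in W_i(n)$. In particular, $x_n\in W_i(n)$ for all $i\le N(n)$. Moreover,*
$$\|q_l^i-b_l\|\le2a^i\varepsilon_l\quad(l\ge1,\ 0\le i\le l), \tag{3.3}$$
$$\|q_l^i-c_i\|\le D_i\quad(1\le i<l). \tag{3.4}$$
*The same statements hold for the data of any rejected candidate.*

*Proof.* Whether kept or renewed, $b_l$ satisfies $d(b_l,K)\le2\varepsilon_l$ for $l\ge1$. Since $2a^i+a^{i+1}\le2a^{i+1}$, this gives (3.3). In particular, $\|c_l-b_l\|\le\gamma D_l/2$.

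We prove the other statements by induction on $n$, together with
$$x_k\in W_l(n)\qquad(k\in I_l(n),\ 1\le l\le N(n)). \tag{3.5}$$
The argument does not use acceptance of the current candidate. We omit $n$ when no confusion can arise.

*Step 1: proof of (3.5).* If $k<k'$ belong to $I_l(n)$, then $k\in I_l(k')$ because the sets $K_m$ decrease. Hence $\|x_{k'}-x_k\|\le D_l$ by induction. If $b_l$ is renewed, Lemma 2.2 completes the proof of (3.5). If it is kept, use $I_l(n)\subseteq I_l(n-1)\cup\{n-1\}$ and the induction hypothesis.

From (3.5) and $\gamma\le1-\gamma$ we obtain
$$B(c_l,\gamma D_l/2)\subseteq B(b_l,\gamma D_l)\subseteq W_l\qquad(l\ge1). \tag{3.6}$$

*Step 2: $b_l\in W_i$ for $i<l$.* Let $s\le n$ be the last iteration at which $b_l$ was renewed. Then $b_l$ is a convex combination of iterates indexed by $I_l(s)$. The balls $W_0(m)$ increase with $m$, so $b_l\in W_0(n)$.

Now let $i\ge1$. Since $I_l(s)\subseteq I_i(s)$, (3.5) gives $b_l\in W_i(s)$. Keeping level $l$ entails keeping level $i$, so $b_i(n)=b_i(s)$. Thus $\|b_l-b_i\|\le(1-\gamma)D_i$.

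Let $k\in I_i(n)$. If $k<s$, then $k\in I_i(s)$ and $\|b_l-x_k\|\le D_i$. If $s\le k<n$, then $x_k\in W_l(k)$ and $b_l(k)=b_l$, so $\|b_l-x_k\|\le D_l\le D_i$. Hence $b_l\in W_i(n)$.

This also proves (3.4), because
$$\|q_l^i-c_i\|\le2a^i\varepsilon_l+(1-\gamma)D_i+\gamma D_i/2\le D_i.$$

*Step 3: $q_l^{i+1}\in W_i$ for $i<l$.* For $i\ge1$, apply Lemma 2.3 with
$$b=b_l,\qquad e=2a^i\varepsilon_l,\qquad s=a^{i+1}\varepsilon_l,\qquad\rho=\gamma D_i/2.$$
Its hypotheses hold by Step 2, (3.3), (3.4), (3.6) and $a\gamma=32$.

For $i=0$, put $\mu=d(x_0,K_n)$. Then $B(c_0,2\mu)\subseteq W_0$. Since $c_0\in K_n$, we have $\|q_l^0-c_0\|\le2\|b_l-c_0\|\le8\mu$. Lemma 2.3 applies because $a\ge8$.

*Step 4.* We induct on $l$. Clearly $c_0\in W_0$, and $c_l\in W_l$ for $l\ge1$ by (3.6). For $i<l$, the point $c_l$ is a convex combination of $q_l^{i+1},c_{i+1},\dots,c_{l-1}$, all of which lie in $W_i$. □

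Put $\Lambda(0)=0$ and
$$\Lambda(r)=a^3\,r\exp\sqrt{8\log a\,\log(1/r)}\qquad(0<r\le1).$$
By the arithmetic–geometric mean inequality,
$$\Lambda(r)\le M_\theta r^\theta,\qquad M_\theta=a^{3+2/(1-\theta)}\qquad(0<\theta<1). \tag{3.7}$$

**Theorem 3.6.** *Let $X$ be uniformly convex and smooth, and let $Y$ be regular. Suppose that each of $f$ and $g$ satisfies Condition A or Condition B, and that $\Omega_D\ne\emptyset$. Then Algorithm 1 has the following properties.*

*(i) The sequence $\{x_n\}$ converges strongly to a point $u\in\Omega$. The auxiliary points of the cuts at $x_n$ and $Ax_n$ converge strongly to $u$ and $Au$, respectively.*

*(ii) If $z\in\Omega_D$, $m\ge k$ and $\|x_k-z\|\le1$, then*
$$\|x_m-z\|\le\Lambda(\|x_k-z\|). \tag{3.8}$$
*In particular, the algorithm is stable with every exponent $\theta\in(0,1)$.*

*(iii) If $f$ and $g$ are pseudomonotone, then (ii) holds for all $z\in\Omega$, and $u=\lim P_\Omega x_n$. Moreover, $\|u-P_\Omega x_n\|\le\Lambda(d(x_n,\Omega))$ whenever $d(x_n,\Omega)\le1$.*

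*Proof.* Let $K_\infty\supseteq\Omega_D$ be the intersection of the sets $K_n$.

**Stability.** We prove (3.8) for every $z\in K_\infty$. We may assume that $m>k$ and that $x_m$ was produced in Step 4. Then $r=\|x_k-z\|>0$. Choose $l\geq1$ with $\varepsilon_{l+1}<r\le\varepsilon_l$. Since $k\in I_l(m)$, Lemma 3.5 gives
$$\|x_m-x_k\|\le D_l=\tfrac a8a^{2l}\varepsilon_{l+1}\le\tfrac a8a^{2l}r.$$
From $r\le\varepsilon_l$ we get $(l-1)^2\le2\log(1/r)/\log a$. Hence $a^{2l}\le a^2\exp\sqrt{8\log a\log(1/r)}$, and (3.8) follows.

**Convergence.** We may assume that the algorithm does not stop. Put $\phi=d(\cdot,K_\infty)$. By Lemma 3.5, all $x_n$ and $c_l(n)$ lie in $B(x_0,3\phi(x_0))$. Any norm cluster point of $\{x_n\}$ lies in $K_\infty$, and by (3.8) it is the limit of the whole sequence. Suppose, for a contradiction, that there is no norm cluster point.

Call a level $l\ge1$ *settled* if, for all large $n$, we have $l\le N(n)$ and $b_l$ is kept. Level $0$ is settled by convention. All levels below a settled level are settled. If every level were settled, Lemma 3.5 and $D_l\to0$ would make $\{x_n\}$ Cauchy. So there is a largest settled level $j$. Write $\varepsilon=\varepsilon_{j+1}$. We use two facts.

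**(a)** For $i\le j$, the sequence $c_i(n)$ converges to a point of $K_\infty$.

This follows from Lemma 2.1 and (2.1), since $b_0,\dots,b_j$ are eventually constant.

**(b)** Fix $k$. For all large $n$, every $b_l(n)$ with $j<l\le N(n)$ is a convex combination of iterates $x_m$, $m<n$, each satisfying $m\ge k$ or $\phi(x_m)\le\varepsilon$.

Indeed, at infinitely many iterations no centre above level $j$ is kept. So the last renewal time of $b_l(n)$ tends to infinity with $n$, uniformly in $l>j$. By Lemma 2.1, each of the finitely many $m<k$ with $\phi(x_m)>\varepsilon$ eventually leaves $I_{j+1}$, which contains all $I_l$ with $l>j$.

*Case 1: some iterate satisfies $\phi(x_m)\le\varepsilon$.* For large $n$, we have $N(n)\ge j+1$, and the first such index $m$ equals $\min I_{j+1}(n)$. Put
$$\beta=\max\{\varepsilon,\limsup\phi(x_n)\}.$$
The renewal formula and the argument for (b) give
$$\limsup_n\phi(b_{j+1}(n))\le\tfrac34\varepsilon+\tfrac14\beta. \tag{3.9}$$
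The point $c_{j+1}$ is a convex combination of $q_{j+1}^0,c_0,\dots,c_j$. By (a) and (3.3),
$$\limsup_n\phi(c_{j+1}(n))\le\tfrac{11}4\varepsilon+\tfrac14\beta.$$

Choose $\lambda>3\varepsilon+\beta/4$ and put
$$U=\{\phi\le\lambda\}\cap B(x_0,3\phi(x_0)+\varepsilon).$$
Fix $k$, and let $W=\operatorname{conv}(U\cup\{x_k,\dots,x_{n-1}\})$. For large $n$, this set contains $c_0,\dots,c_j$, the ball $B(c_{j+1},\varepsilon/4)$, and, by (b), all $b_l$ with $l>j$.

Let $j+2\le l\le N(n)$. The point $q_l^{j+1}$ is a convex combination of $q_l^0,c_0,\dots,c_j$. Replacing $q_l^0$ by $b_l$ shows that it is within $2\varepsilon_l$ of a point of $W$. By (3.4),
$$2\varepsilon_l\|q_l^{j+1}-c_{j+1}\|\le2\varepsilon_lD_{j+1}=a^{j+2}\varepsilon_l\cdot\frac\varepsilon4.$$
Lemma 2.3 gives $q_l^{j+2}\in W$. The remaining moves are towards $c_{j+2},\dots,c_{l-1}$, so induction on $l$ gives $c_l\in W$. Hence $x_n\in W$.

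By Lemma 2.4, $\limsup\phi(x_n)\le\lambda$. Letting $\lambda$ decrease yields $\beta\le3\varepsilon+\beta/4$, that is, $\beta\le4\varepsilon$. Now (3.9) shows that $\phi(b_{j+1}(n))<2\varepsilon$ for all large $n$. Therefore $b_{j+1}$ is eventually always kept, contradicting the choice of $j$.

*Case 2: every iterate satisfies $\phi(x_m)>\varepsilon$.* Put
$$w=\lim c_j(n),\qquad R=\limsup\|x_n-w\|>0,\qquad U=B(w,R/2).$$
Fix $k$ and define $W$ as in Case 1. For large $n$, we have $\|c_j-w\|\le R/4$, so $B(c_j,R/4)\subseteq W$. Applying (b) with a sufficiently large index in place of $k$, we also have $b_l\in W$ and $\|b_l-w\|\le2R$ for all $j<l\le N(n)$.

For such $l$, put $e=2a^j\varepsilon_l$ and $s=a^{j+1}\varepsilon_l=ae/2$. If $\|q_l^j-c_j\|\le s$, then $q_l^{j+1}=c_j\in W$. Otherwise $e\le\frac14\|q_l^j-c_j\|$, and (3.3) gives
$$\|q_l^j-c_j\|\le\tfrac43\|b_l-c_j\|\le3R.$$
Since $a\ge24$, we have $3Re\le sR/4$, and Lemma 2.3 again gives $q_l^{j+1}\in W$.

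Induction on $l$ now shows that $c_l\in W$ for $j\le l\le N(n)$, so $x_n\in W$. Lemma 2.4 with $\psi=\|\cdot-w\|$ yields $R\le R/2$, a contradiction.

Thus $x_n\to u$ for some $u$.

**Identification of the limit.** Whether or not the algorithm stops, $x_{n+1}\in G(x_n)$ for all $n$. Lemma 3.3(ii), applied to $\{x_n\}$ and $\{Ax_n\}$, proves (i).

In the pseudomonotone case, $\Omega=\Omega_D$ is closed and convex. To obtain (iii), take $z=P_\Omega x_k$ in (3.8) and let $m\to\infty$. □

By renorming, strong convergence and stability with all exponents $\theta<1$ are available whenever $X$ is superreflexive and $Y$ is reflexive. Only the constants change.

We next estimate the cost of the algorithm. If $X$ is $p$-uniformly convex, Xu's inequality [23] provides $\kappa>0$ such that
$$\|\tfrac12(x+y)\|^p\le\tfrac12\|x\|^p+\tfrac12\|y\|^p-\kappa\|x-y\|^p.$$
For nonempty closed convex sets $K'\subseteq K$, the midpoint of $P_Kb$ and $P_{K'}b$ lies in $K$. Hence
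$$2\kappa\|P_{K'}b-P_Kb\|^p\le d(b,K')^p-d(b,K)^p. \tag{3.10}$$
For the metric version of (1.2), this gives a point with $d(x,G(x))\le\tau$ after $O(\tau^{-p})$ cuts. Algorithm 1 loses only a subpolynomial factor.

**Theorem 3.7.** *In addition to the hypotheses of Theorem 3.6, let $X$ be $p$-uniformly convex and take $\tau_n=2^{-n}$. Put $R=\max\{2,d(x_0,\Omega_D)\}$. For $n\geq1$ we have $d(x_n,G(x_n))\le2^{-n}$, and $x_n$ is obtained after at most $R^p\,2^{pn+O(\sqrt n)}$ evaluations of $G$. The implied constant depends only on $X$ and $p$.*

*Proof.* The residual bound follows from Step 3 and the stopping rule. Fix $n$, and let $L\geq1$ be the least index with $2D_L\le2^{-n}$. Then $L=O(\sqrt n)$.

During iteration $n$, the list $(b_0,\dots,b_{\min\{N,L\}})$ is determined by $I_1,\dots,I_L$ and at most $L$ distance tests. It therefore changes at most $(n+1)L$ times.

Consider two consecutive candidates with the same list. They are more than $2^{-n}$ apart. If $N\ge L$, both lie in $B(b_L,D_L)$ by Lemma 3.5, which is impossible. So $N<L$, and all their centres agree.

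If every $P_Kb_l$ moves by at most $\eta$ between these candidates, then (2.1) and induction on $i$ show that every $q_l^i$ moves by at most $5^i\eta$. Hence some $P_Kb_l$ moves by more than $5^{-L}2^{-n}$.

We always have $d(b_l,K)\le R$. By (3.10), there are at most $L(5^L2^nR)^p/(2\kappa)$ such pairs between two changes of the list. Thus iteration $n$ uses at most $R^p2^{pn+O(\sqrt n)}$ cuts. Summing over the iterations finishes the proof. □

## 4. Application to split variational inequality problems

Let $F_1:C\to X^*$ and $F_2:Q\to Y^*$. The split variational inequality problem is the SEP with
$$f(x,y)=\langle F_1x,y-x\rangle,\qquad g(x,y)=\langle F_2x,y-x\rangle.$$
Norm continuity of the operators gives Condition B. The normals of the cuts are simply $F_1v$ and $F_2v$, evaluated at the points found in (3.1).

An error bound estimates the distance from an iterate to the solution set. Stability turns it into an estimate of the distance to the actual limit, with an arbitrarily small loss in the exponent.

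**Corollary 4.1.** *Let $X$ and $Y$ be as in Theorem 3.6, let $F_1,F_2$ be norm continuous, and let $\Omega_D\ne\emptyset$. Then Algorithm 1 converges strongly to a solution $u$ and satisfies (3.8).*

*Suppose also that $F_1,F_2$ are pseudomonotone and that a residual function satisfies $d(x,\Omega)\le c\,\operatorname{res}(x)^\beta$ for $x\in K_0$ near $u$, where $c,\beta>0$. Then, for every $\theta\in(0,1)$ and all large $n$,*
$$\|x_n-u\|\le(1+M_\theta)\,c^\theta\operatorname{res}(x_n)^{\beta\theta}.$$

*Proof.* Apply Theorem 3.6. By part (iii) and (3.7), $\|x_n-u\|\le(1+M_\theta)d(x_n,\Omega)^\theta$ once $d(x_n,\Omega)\le1$. □

## 5. Comparative results

In this section $2<p<\infty$. The space $\ell_p$ is $p$-uniformly convex and uniformly smooth, so it belongs to the setting of [18].

### 5.1. A barrier for every Bregman distance

For $\Phi=\|\cdot\|^p/p$ one has $c\|x-z\|^p\le\Delta_\Phi(x,z)\le c'\|x-z\|^2$ on bounded sets. Bregman–Fejér monotonicity therefore gives the exponent $2/p$ there. We show that no other $\Phi$ does better.

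For $\theta=1$, inequality (5.1) below is the $\delta$-monotonicity studied by Kovalev [14]. Our proof uses random signs, in the manner of classical type and cotype arguments.

For $x\ne y$, put
$$H_{x,y}=\{z:\langle\nabla\Phi(y)-\nabla\Phi(x),z-y\rangle=0\}.$$
Then $y$ is the Bregman projection of $x$ onto this hyperplane.

**Theorem 5.1.** *Let $\Phi:\ell_p\to\mathbb R$ be continuous, strictly convex and Gâteaux differentiable. For every $\theta>2/p$ and $M>0$, every open ball contains distinct points $x,y$ with*
$$\|y-x\|>M\,d(x,H_{x,y})^\theta.$$

*Proof.* Suppose not. After a translation, there is $R>0$ such that, for $x,y\in B(0,4R)$,
$$\langle\eta,y-x\rangle\ge\|\eta\|\big(\|y-x\|/M\big)^{1/\theta},\qquad\eta=\nabla\Phi(y)-\nabla\Phi(x). \tag{5.1}$$
For a positive integer $n$, put
$$b=\frac{Rn^{-1/p}}{20\sqrt p},\qquad\epsilon=\frac{10b}{\sqrt n},\qquad\rho=\epsilon n^{1/p}=\frac{R}{2\sqrt{pn}}.$$
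Since $p>2$ and $\theta>2/p$, we can fix $n$ so large that $\rho\le b/2$ and $2\rho\le(b/(2M))^{1/\theta}$.

*Step 1: comparison of second differences.* Let $\|x\|\le2R$, $\|u\|=b$ and $\|v\|=\rho$. For $s\in[0,1]$, put
$$x_s=x-u+s(u-v),\qquad y_s=x_s+u+v,\qquad\eta_s=\nabla\Phi(y_s)-\nabla\Phi(x_s).$$
By (5.1),
$$\frac{d}{ds}\big(\Phi(y_s)-\Phi(x_s)\big)=\langle\eta_s,u+v\rangle-2\langle\eta_s,v\rangle\ge0.$$
Comparing $s=0$ with $s=1$ gives
$$\Phi(x+v)+\Phi(x-v)\le\Phi(x+u)+\Phi(x-u). \tag{5.2}$$

*Step 2: an upper bound.* Let $\xi,\xi^1,\dots,\xi^n$ be independent and uniformly distributed on $\{-1,1\}^n\subseteq\ell_p$. Let $e_i$ be the unit vectors, and put
$$V_k=\epsilon(\xi^1+\dots+\xi^k),\qquad\Phi_k(x)=\mathbb E\,\Phi\Big(x+b\sum_{i=k+1}^n\xi_ie_i\Big).$$
Jensen's inequality gives $\Phi_k\ge\Phi$. Since $bn^{1/p}\le R$, averaging (5.2) with $u=be_k$ and $v=\epsilon\xi^k$ gives
$$\mathbb E\,\Phi_k(x+\epsilon\xi^k)\le\Phi_{k-1}(x)\qquad(\|x\|\le R).$$
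Let $\nu$ be the first $k\leq n$ with $\|V_k\|>R$, or $n$ if there is none. Then $\Phi_{k\wedge\nu}(V_{k\wedge\nu})$ is a supermartingale, so
$$\mathbb E\,\Phi(V_\nu)\le\mathbb E\,\Phi_\nu(V_\nu)\le\Phi_0(0)=\mathbb E\,\Phi(b\xi). \tag{5.3}$$

*Step 3: a lower bound.* Khintchine's inequality gives $\mathbb E\|V_n\|\le\epsilon\sqrt{pn}\,n^{1/p}=R/2$. By Doob's maximal inequality, $\mathbb P(\nu<n)\le\frac12$.

Let $\zeta$ be the first coordinate of $V_\nu$. Optional stopping gives
$$\mathbb E\zeta^2=\epsilon^2\,\mathbb E\nu\ge\epsilon^2n/2,\qquad\mathbb E\zeta^4\le3\epsilon^4n^2.$$
By Hölder's inequality,
$$m:=\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}\ge\frac{\epsilon\sqrt n}{\sqrt{24}}>b.$$

The law of $V_\nu$ is invariant under sign changes and permutations of the first $n$ coordinates. It therefore equals the law of $(\xi_i|(V_\nu)_i|)_{i\le n}$, and each $|(V_\nu)_i|$ has mean $m$. Conditioning on $\xi$ and using Jensen's inequality gives $\mathbb E\,\Phi(V_\nu)\ge\mathbb E\,\Phi(m\xi)$.

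The function $t\mapsto\mathbb E\,\Phi(t\xi)$ is even and strictly convex. Hence $\mathbb E\,\Phi(m\xi)>\mathbb E\,\Phi(b\xi)$, contradicting (5.3). □

**Corollary 5.2.** *Fix $\Phi$ as in Theorem 5.1. Consider a method that, for solvable SEPs with $X=\ell_p$ and $Y=\mathbb R$ under the hypotheses of [18], converges strongly to some $u\in\Omega$ from every starting point $x_0\in K_0$. Suppose that on each run either*

*(a) $\Delta_\Phi(x_n,z)\le\Delta_\Phi(x_0,z)$ for all $n$ and all $z\in\Omega$, or*

*(b) $u=\Pi^\Phi_\Omega x_0$.*

*Then the method is not stable with any exponent $\theta\in(2/p,1]$, even for starting points in a prescribed ball.*

*Proof.* Suppose (1.3) holds with constant $M$. Choose $x,y$ from Theorem 5.1 with constant $M+1$, in a sub-ball of diameter at most one. Take
$$C=X,\quad Q=\mathbb R,\quad A=\nabla\Phi(y)-\nabla\Phi(x),\quad f=0,\quad g(s,t)=|t-Ay|-|s-Ay|,$$
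and start at $x_0=x$. These data satisfy the hypotheses of [18], and $\Omega=\Omega_D=H_{x,y}$.

In case (b), $u=y$. In case (a), the affine function $\Delta_\Phi(x,\cdot)-\Delta_\Phi(x_n,\cdot)$ is nonnegative on the hyperplane $\Omega$, and hence constant there. Thus $\langle\nabla\Phi(x_n)-\nabla\Phi(x),u-y\rangle=0$. Since $\nabla\Phi$ is norm-to-weak continuous and $u\in H_{x,y}$, we obtain $\langle\nabla\Phi(u)-\nabla\Phi(y),u-y\rangle=0$. Again $u=y$.

Finally, (1.3) with $k=0$ and $z=P_\Omega x$ gives $\|y-x\|\le(M+1)d(x,\Omega)^\theta$. This contradicts the choice of $x$ and $y$. □

### 5.2. The metric shrinking projection rule

**Example 5.3.** In $\ell_p^2$, take $x_0=0$, $0<t<1$, and
$$K_1=\{\xi:\xi_1\ge1\},\qquad K_2=K_1\cap\{\xi:\xi_1+t^{p-1}\xi_2\ge1+t^p\}.$$
The metric rule in (1.2) gives $x_1=(1,0)$ and, by the equality case of Hölder's inequality, $x_2=(1,t)$. For $z=(1+t^p,0)\in K_2$,
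$$\|x_1-z\|=t^p,\qquad\|x_2-z\|\ge t.$$
So, on general nested sets, this rule admits no exponent above $1/p$. By contrast, the proof of (3.8) applies to any decreasing closed convex sets to which the selection rule is applied.

## 6. Conclusions

For split equilibrium problems that satisfy Condition A or B and have a dual solution, uniform convexity of $X$ suffices to combine strong convergence with stability of every exponent below one. In $\ell_p$, $p>2$, this exceeds the exponent $2/p$ that limits Fejér and anchored methods based on a fixed Bregman distance.

The result is theoretical: the algorithm stores its history, and we have not optimized its constants. We do not know whether the endpoint $\theta=1$ can be attained, with some constant $M$, in every uniformly convex space.
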